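# Risk Sensitivity Can Make Adversarial Q-Learning Cycle Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to make a reinforcement learning agent robust is to train a risk-averse protagonist against a risk-seeking adversary. We ask whether the two converge when they learn at the same time. We take a favorable setting: finite discounted turn-based games with opposite rewards and opposite exponential utilities, which have a pure minimax solution. Each agent runs tabular risk-sensitive Q-learning with a fixed exploration rate $\epsilon$ and step sizes $cN^{-\omega}$, where $N$ is a visit count and $1/2<\omega<1$.

Our main result is negative. For every nonzero risk parameter, every discount factor close to one, every such $\omega$ and every small $\epsilon$, there is a game in which agents started from zero tables cycle forever, with probability tending to one as $c\to0$. The game and its reward range depend on these parameters, but its smallest and largest action gaps do not depend on $\epsilon$.

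Two further results locate the cause. Both assume a connected game and small $\epsilon$ and $c$. Risk-neutral and weakly risk-sensitive agents find the minimax policies almost surely. So do agents with any risk parameter, if steps are indexed by state visits and divided by the probability of the chosen action.

## 1. Introduction

Reinforcement learning (RL) agents that trade or drive must avoid large losses, and they must tolerate conditions that differ from training. The first need is often met by applying a utility function to the temporal-difference (TD) error (Mihatsch & Neuneier, 2002; Shen et al., 2014). The second is often met by a learning adversary (Pinto et al., 2017), which may take control of the system from time to time (Pan et al., 2019).

Gao, Lui & Hernandez-Leal (2021) combined the two ideas for trading markets. Their protagonist has a concave exponential utility and their adversary has a convex one. Their algorithm with a convergence theorem solves a game at every step and needs strong assumptions. For their practical algorithm, they argue convergence when one agent is frozen and leave simultaneous learning open.

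There are good reasons to expect convergence when the two risk parameters are opposite and the agents take turns. The game is then zero-sum in utility as well as in money. Its Bellman operator is a contraction, and neither agent needs to randomize. The familiar causes of cycling, namely general-sum payoffs, mixed equilibria and function approximation, are all absent.

We show that independent learners can still cycle, and that risk sensitivity is responsible. A risk-neutral agent weighs a transition by how often it occurs. An agent can then read an inflated estimate only by visiting the state that holds it, and those visits correct the estimate. Exponential utility removes this link. Rewards can make a rare transition decisive and a frequent one irrelevant, for both agents at once. We use this freedom to build a game that reads the agents' tables through their actions and then decides which entries are updated.

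In summary, for a small fixed exploration rate and small polynomial step sizes, we prove three results.

- For every nonzero risk parameter and every discount factor close to one, some game makes the agents cycle forever with high probability (Theorem 1, the main result).
- Cycling does not occur in connected games if the risk parameter is small relative to the reward range and the horizon (Theorem 2).
- Normalizing the step sizes prevents it in connected games for every risk parameter (Theorem 3).

## 2. Preliminaries

### 2.1 Turn-Based Zero-Sum Games

There are two agents, the protagonist $P$ and the adversary $A$. Each state $s$ of a finite set $\mathcal S$ has an *owner*, who picks an action $a$ from a finite set. The next state $s'$ is drawn from $p(\cdot|s,a)$ on $\mathcal S\cup\{\dagger\}$, and the rewards are $r^P(s,a,s')=-r^A(s,a,s')$. The symbol $\dagger$ ends the episode and has value zero. The next episode starts from a fixed distribution.

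The discount factor is $\gamma\in(0,1)$, and $B=\max|r^P|/(1-\gamma)$. All games in this paper are *connected*: counting restarts, every state can be reached from every other under some choice of actions.

### 2.2 Risk-Sensitive Minimax Solution

Fix $\beta\in\mathbb R$ and put $\beta^P=\beta$ and $\beta^A=-\beta$. Agent $X$ has utility
$$u^X(x)=\frac{e^{\beta^Xx}-1}{\beta^X},$$
with $u^X(x)=x$ if $\beta=0$. For $\beta<0$ the protagonist is risk-averse and the adversary is risk-seeking. Note that $u^A(-x)=-u^P(x)$.

The minimax values satisfy $V_*^A=-V_*^P$ and, at a state owned by $X$,
$$u^X\big(Q_*(s,a)\big)=\mathbb E\,u^X\big(r^X+\gamma V_*^X(s')\big),\qquad V_*^X(s)=\max_aQ_*(s,a).$$
Certainty equivalents are monotone and commute with adding constants. These equations therefore define a $\gamma$-contraction and have a unique solution, as in Shapley (1953). This is the recursive criterion that utility-based Q-learning computes.

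The *gap* of an action is $\Delta(s,a)=V_*^X(s)-Q_*(s,a)$. An action is *optimal* if its gap is zero. We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps.

## 3. Related Work

### 3.1 Risk-Sensitive and Adversarial Q-Learning

Shen et al. (2014) proved that Q-learning with a utility applied to the TD error converges for one agent, under slope conditions on the utility. Pan et al. (2019) let two Q-learners take turns and measured risk by ensemble variance, without a convergence result.

The closest work is Gao et al. (2021). Their RAM-Q follows Nash Q-learning (Hu & Wellman, 1998). Their RA3-Q keeps ensembles of joint-action tables and maximizes over both agents' actions. We study the basic form of their question, in which each agent runs the single-agent rule and maximizes over its own actions.

Risk aversion can also help. Zhang & Mazumdar (2026) obtain convergence from entropy regularization together with aversion to the other agents' actions, which leads to a different solution concept.

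### 3.2 Multi-Agent Q-Learning

Minimax-Q (Littman, 1994) needs the opponent's actions. Without them, convergence in risk-neutral zero-sum games has been proved for specially designed dynamics (Sayin et al., 2021; Chen et al., 2023; Donmez et al., 2026).

Cycles are known for value iteration in general-sum games (Zinkevich et al., 2005), for naive strategy iteration in zero-sum games (Condon, 1993), and for asynchronous policy iteration under a bad update order (Williams & Baird, 1993). Our construction is related to the last two. The difference is that we cannot choose the update order, which must arise from the agents' own play.

We borrow several tools. Exponential tilting of transition probabilities is classical in risk-sensitive control (Howard & Matheson, 1972). The equivalence between reward shaping and initialization is due to Wiewiora (2003). Theorem 2 sums step-size weights in the manner of Jin et al. (2018). The normalization in Theorem 3 is due to Leslie & Collins (2005) and was used in Markov games by Sayin et al. (2021).

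## 4. Simultaneous Risk-Sensitive Q-Learning

Each agent keeps one entry per action at its own states and one entry at each state of its opponent. It sees states and its own rewards, but not the opponent's actions. Let $V^X(s)$ be the largest entry of agent $X$ at $s$.

> **Algorithm 1.** *Input:* exploration rate $\epsilon\in(0,1]$, base rate $c>0$, exponent $\omega\in(1/2,1)$.
>
> Set all entries and counts to zero. At each move:
> 1. With probability $\epsilon$ the owner explores, choosing a uniformly random action. Otherwise it plays a greedy action, with ties broken arbitrarily.
> 2. Each agent $X$ increases the count $N_j$ of the entry $j$ it has just used, and sets
> $$Q_j\leftarrow Q_j+cN_j^{-\omega}\,u^X\big(r^X+\gamma V^X(s')-Q_j\big).$$

If all steps are at most $e^{-2|\beta|B}$, every update is a convex combination of $Q_j$ and $r^X+\gamma V^X(s')$. The entries then stay in $[-B,B]$. This holds in all our results, so the failure below is not a numerical blow-up.

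**Definition.** A run *settles* if, from some time on, every greedy action at every state is optimal.

### 4.1 Cycling Under Risk Sensitivity

**Theorem 1.** There is an absolute constant $\gamma_0<1$ with the following property. For every $\beta\ne0$ and $\gamma\in[\gamma_0,1)$ there are $\nu,\epsilon_0>0$ such that, for every $\omega\in(1/2,1)$ and $\epsilon\in(0,\epsilon_0]$, some connected game with $\Delta_{\min}=\gamma\nu/2$ and $\Delta_{\max}=11\gamma\nu$ behaves as follows. With probability tending to one as $c\to0$, in Algorithm 1:

1. at every sufficiently late time, some state has a greedy action with gap $3\nu$;
2. each agent changes its greedy policy infinitely often;
3. each agent has an entry whose error is infinitely often above $9\nu$ and infinitely often below $2\nu$.

The proof is in Appendix A. It starts from a lemma that separates the transitions that occur from the transitions that matter.

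**Lemma 1.** Let $\beta\neq0$, and let $p$ and $k$ be transition kernels with the same supports. Let $\Delta\ge0$ satisfy $\min_a\Delta(s,a)=0$ for every $s$, and let $\varphi^P=-\varphi^A$ be a function of the state that vanishes at $\dagger$. Consider the game with kernel $p$ in which the owner $X$ receives
$$r^X(s,a,s')=-\Delta(s,a)+\frac1{\beta^X}\log\frac{k(s'|s,a)}{p(s'|s,a)}-\varphi^X(s)+\gamma\varphi^X(s').$$
Shift every entry of each agent $Z$ at $s$ by $\varphi^Z(s)$, and mark shifted quantities with a tilde. Given $(s,a)$, the expected utility of agent $Z$'s TD error is
$$\sum_{s'}k(s'|s,a)\,u^Z\big(\mp\Delta(s,a)+\gamma\tilde V^Z(s')-\tilde Q_j\big),$$
with the minus sign for the owner. The shifted minimax state values are zero, the gaps are $\Delta$, and the shifted tables start at $\varphi$.

Thus $k$ determines where an entry moves, while $p$ determines how often it moves. We choose $k$ so that one agent's stale optimism causes a repeated mistake, which inflates the other agent's values. We choose $p$ so that this optimism passes around a ring forever.

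### 4.2 Weak Risk Sensitivity

**Theorem 2.** Suppose that $\kappa=\gamma e^{2|\beta|B}<1$, that $c\le e^{-2|\beta|B}$, and that
$$0<\epsilon<\frac{\gamma(1-\kappa)^3}{2}\cdot\frac{\Delta_{\min}}{\Delta_{\max}}.$$
Then Algorithm 1 settles almost surely.

For $\beta=0$ we have $\kappa=\gamma$, so there is no restriction on the rewards. The proof is in Appendix B.

### 4.3 Normalized Step Sizes

> **Algorithm 2.** Run Algorithm 1 with different steps. At the $n$-th visit to state $s$, the owner uses $cn^{-\omega}/\pi(a|s)$, where $\pi(a|s)$ is the probability with which it chose its action. The other agent uses $cn^{-\omega}$.

**Theorem 3.** Let $\beta$ be arbitrary. Suppose each state has at most $m$ actions and $c\le(\epsilon/m)e^{-2|\beta|B}$. In Algorithm 2, almost surely, the distance of every entry from its minimax value has limit superior at most
$$\frac{6\epsilon\,\Delta_{\max}}{(1-\gamma)^2}\exp\Big(\frac{6|\beta|\Delta_{\max}}{1-\gamma}\Big).$$
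If this number is smaller than $\Delta_{\min}$, the run settles almost surely.

The proof is in Appendix C. The three theorems give the following dichotomy.

**Corollary.** Fix $\beta$, $\gamma\in[\gamma_0,1)$ and $\omega\in(1/2,1)$. Call an algorithm *reliable* if there is a threshold $\epsilon^*(\Delta_{\min},\Delta_{\max})>0$ such that, in every connected game and for every $\epsilon\in(0,\epsilon^*)$, it settles almost surely for all small enough $c$. Algorithm 1 is reliable if and only if $\beta=0$. Algorithm 2 is reliable for every $\beta$.

## 5. Discussion

Theorem 1 shows that convergence against a frozen opponent does not extend to simultaneous learning, even when the minimax operator is a contraction. Lowering the base learning rate does not help, since the probability of cycling tends to one.

The theorem is a worst-case statement. Its games are large, and they contain rare transitions whose rewards are large compared with the gaps. Theorem 2 shows that some lower bound on $|\beta|B$ is necessary. We make no claim about how often cycling occurs in market data.

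Three cases are not covered: exploration that vanishes in a fixed game, the step size $1/N$ used by Gao et al., and utilities other than the exponential. Our results also do not concern the joint-action ensemble of RA3-Q itself.

## 6. Conclusions

With fixed exploration and polynomial visit-count steps, a risk-averse protagonist and a matched risk-seeking adversary can fail to learn a turn-based zero-sum game. Risk-neutral agents succeed under the same rule when exploration is small. The cause is that risk-sensitive agents can weigh transitions very differently from how often they see them. Normalized steps restore the guarantee without a game solver and without observing the opponent's actions.

# Appendix

## A. Proof of Theorem 1

### A.1 Proof of Lemma 1

The rewards and the risk parameters are both opposite. Hence the TD error of either agent $Z$ equals $\frac1{\beta^Z}\log\frac kp+x(s')$, where $x(s')=\mp\Delta+\gamma\tilde V^Z(s')-\tilde Q_j$. Its expected utility is
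$$\sum_{s'}p\,\frac{(k/p)e^{\beta^Zx(s')}-1}{\beta^Z}=\sum_{s'}k\,u^Z(x(s')).$$
For the owner this vanishes at $\tilde V=0$ and $\tilde Q=-\Delta$, which is therefore the minimax solution. The unshifted tables start at zero, so the shifted ones start at $\varphi$. ∎

### A.2 The game

Let $\rho>0$ be a small absolute constant, and set
$$\gamma_0=1-\rho,\qquad H=\frac{12}{1-\gamma},\qquad \nu=\frac{\rho}{|\beta|H^2},\qquad\epsilon_0=\frac\rho H.$$
In this appendix the constants in $O(\cdot)$ are absolute. We write $a\lesssim b$ for $a\le b+O(\rho)$, and $a\approx b$ for $|a-b|=O(\rho)$. Distances are in the maximum norm.

Further parameters are chosen in the order $\delta,K,\tau,M,\mu,\eta$. Of these, $K$ and $M$ are large and the others are small, each in terms of everything before it. The base rate $c$ tends to zero last.

We apply Lemma 1 with
$$p=(1-\eta)p^0+\eta k^0,\qquad k=(1-\eta)k^0+\eta p^0,$$
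where $k^0$ and $p^0$ are defined below. All entries are shifted as in the lemma, and we drop the tildes. Entries, gaps and $\varphi$ are measured in units of $\nu$.

**The core.** For $i\in\mathbb Z_4$, let $X_i$ be $P$ for even $i$ and $A$ for odd $i$. Let $Y_i=X_{i-1}$ be the other agent. There are four core states for each $i$.

| State | Owner | Action | Gap | Successor under $k^0$ |
|---|---|---|---|---|
| $z_i$ | $X_i$ | pass | 0 | $m_{i-1}$ |
| | | pump | 3 | $m_i$ |
| $m_i$ (memory) | $X_i$ | one action | 0 | $x_i$ |
| $x_i$ | $Y_i$ | safe | 0 | $\dagger$ |
| | | gambit | 9 | $h_i$ w.p. $3/4$, $m_{i-1}$ w.p. $1/4$ |
| $h_i$ (reservoir) | $Y_i$ | $M$ identical actions | 0 | $z_i$ |

Under $p^0$, every core action ends the episode. Write
$$U_i=V^{X_i}(m_i),\qquad L_i=V^{Y_i}(m_i),\qquad G_i=V^{Y_i}(h_i).$$
Choose $\varphi$ so that initially $U=(U_0,\dots,U_3)=(1+\rho,1,1,10)$, $L=-U$, and the owner's entries at $h_0$ equal 10. At all other states $\varphi=0$.

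**The intended orbit.** Consider two kinds of edges of the cube $[1,10]^4$.

- On Rise$(i)$, $U_i$ goes from 1 to 10, $U_{i-1}=10$, and the other two coordinates equal 1.
- On Fall$(i)$, $U_i$ goes from 10 to 1, $U_{i+1}=10$, and the other two coordinates equal 1.

The sequence Rise(0), Fall(3), Rise(1), Fall(0), Rise(2), Fall(1), Rise(3), Fall(2) is a simple closed polygon. Number its edges periodically by $n=0,1,\dots$. Edge $n$ starts at the vertex $v_n$ and has unit direction $d_n$. Put
$$\psi_n(U)=\big\langle U-v_n,\;d_{n-1}+\tfrac12d_n\big\rangle .$$
*Region $n$* consists of the points within distance 1 of edge $n$ at which $\psi_n\ge0>\psi_{n+1}$. The eight regions are disjoint: adjacent ones are separated by a sign, and non-adjacent edges are at distance 9. A point *selects* $m_i$ if it lies in the region of Rise$(i)$ or Fall$(i)$.

**The sensors.** A sensor for the question "$U_i>\theta$?" is a state owned by $X_i$ with two actions. The action *no* has gap 0 and leads to $\dagger$ under $k^0$. The action *yes* has gap $\gamma\theta$ and leads to $m_i$ under $k^0$.

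Take a grid of thresholds in $[1/2,11]$ that contains both endpoints and has mesh at most $\delta/2$. Arrange distinct sensors in a complete binary tree, in which each action leads to the corresponding child under $p^0$. Every path asks each question, for every $i$ and every threshold, the same odd number of times. Choose this number so large that, if each answer is correct with conditional probability at least $3/4$, all majorities are correct except with probability $\frac12\min(\delta,K^{-2})$.

A complete path defines an estimate $\hat U$. Its coordinate $\hat U_i$ is the largest threshold with a majority of *yes*, or $1/2$ if there is none. After the last answer, $p^0$ moves

- to $m_i$ with probability $9\mu$ if $\hat U$ selects $m_i$, and $9\mu\delta$ otherwise;
- to $h_i$ with probability $9\mu KM$ if $\hat U_{i-2}\ge4$, and $9\mu M/K$ otherwise;
- to $\dagger$ with the remaining probability.

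Episodes start uniformly at one of nine states: the root, the $z_i$ and the $x_i$. The game is connected and has the stated gaps.

### A.3 Mean dynamics

By Lemma 1, an update of an entry $q$ with step $\alpha$ has conditional mean $\alpha\,\mathbb E\,u(\nu(W-q))/\nu$. Here $u$ is the agent's utility, $W=\mp\text{gap}+\gamma V(s')$ and $s'\sim k$. For the non-owner, the expectation also covers the owner's exploration.

Define the *target* $y$ of the entry by $u(\nu y)=\mathbb E\,u(\nu W)$. Since $u$ is exponential, the mean update equals $\alpha u(\nu(y-q))/\nu$. While all entries lie in $[-H,H]$, we have $|W|\le H-1$, and the mean update is
$$\alpha\lambda(y-q),\qquad\lambda=1+O(\rho/H).\tag{1}$$
Hoeffding's lemma gives $|y-\mathbb EW|\le\rho$. Dropping exploration and replacing $k$ by $k^0$ changes $\mathbb EW$ by $O(\rho)$. We will only insert bounds of size $O(1)$ for $V$, so we may also replace $\gamma$ by 1. Up to $O(\rho)$, the core targets are as follows.

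| State | Owner's entries | Other agent's entry |
|---|---|---|
| $z_i$ | pass: $L_{i-1}$; pump: $U_i-3$ | $U_{i-1}$ if pass is greedy, else $3+L_i$ |
| $x_i$ | safe: $0$; gambit: $-9+\frac34G_i+\frac14U_{i-1}$ | $0$ if safe is greedy, else $9+\frac34V^{X_i}(h_i)+\frac14L_{i-1}$ |
| $h_i$ | $V^{Y_i}(z_i)$ | $V^{X_i}(z_i)$ |
| $m_i$ | $V^{X_i}(x_i)$ | $V^{Y_i}(x_i)$ |

At a sensor, $k^0$ is a point mass. The targets of *yes* and *no* are therefore within $O(\eta H)$ of $\gamma(U_i-\theta)$ and $0$.

Let episode $n$ last $c\mu^{1-\omega}n^{-\omega}$ units of *time*. The *clock* of an entry is the sum of the steps it has used. Its *rate* in an episode is its conditionally expected number of uses, divided by $\mu$. Its *average rate* is the mean of its rates over all episodes so far. Below, $o(1)$ tends to zero with $c$, uniformly over all times.

**Lemma 2.** With probability $1-o(1)$, the following hold for every entry and every time interval $I$.

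1. The change of the entry over $I$ is the sum of its mean updates, plus $o(1)$.
2. If its average rate lies in $[a,b]$ on $I$, its clock advances by at least $\frac12b^{-\omega}\int_I\text{rate}-o(1)$ and at most $2a^{-\omega}\int_I\text{rate}+o(1)$.
3. A single episode changes each entry and each clock by $o(1)$.

*Proof.* The game is fixed, so for small $c$ each update is bounded by a constant times its step. Episode lengths have uniformly geometric tails, and all rates lie between positive constants.

The centered updates form a martingale with total variance at most a constant times $c^2\sum_n n^{-2\omega}$. Doob's inequality gives item 1.

Let $D_n$ be the number of uses of the entry in episode $n$, and let $\bar D_n$ be its conditional mean. Put $n_0=\lceil c^{-1/2}\rceil$. By the Hájek–Rényi inequality for martingales, with probability $1-o(1)$ the count is $(1+o(1))\sum_{l\le n}\bar D_l$ for all $n\ge n_0$. The first $n_0$ episodes contribute $o(1)$ to the time and to all clocks, in probability. Doob's inequality also makes all partial sums of $cn^{-\omega}(D_n-\bar D_n)$ equal to $o(1)$. Substituting the count into $cN^{-\omega}$ gives item 2.

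Item 3 follows from the count estimate, the geometric tails and a union bound over episodes. ∎

We work on this event from now on. Suppose a target stays below $\bar y$ while the clock advances by $\sigma$. Subtracting the noise sum from the entry and iterating (1) gives
$$(q_{\rm end}-\bar y)_+\le e^{-\sigma/2}(q_{\rm start}-\bar y)_++o(1).\tag{2}$$
The same holds for lower bounds. Applied up to a first exit time, this shows that no entry leaves $[-H,H]$.

### A.4 Speeds

A bound on a *speed* means the corresponding bound over every interval, up to $o(1)$. We take $\eta$ so small that transitions drawn from $k^0$ add at most $\delta/2$ to any rate.

The rate of a memory always lies in $[\delta/2,2]$. Hence $U$ moves at speed $O(H\delta^{-\omega})$. Choose $\tau$ so that $U$ moves by at most $\delta/100$ in time $3\tau$.

Call an entry *fast* unless it is at a memory or is an owner's entry at a reservoir. The non-owner's entry at $h_i$ has rate in $[M/(2K),2KM]$, so its clock speed tends to infinity with $M$. The other fast entries have rates of order $1/\mu$, so their clock speeds tend to infinity as $\mu\to0$. Both statements use $\omega<1$. By (2), we can arrange the following.

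**(F)** If the target of a fast entry has obeyed an upper or lower bound for time $\tau$, the entry obeys that bound up to $\delta/100$.

After time $\tau$, the greedy answer of a sensor is therefore correct whenever $|U_i-\theta|\ge\delta/4$. If $U\in[0.9,10.1]^4$, a passage through the tree gives $\|\hat U-U\|\le\delta$, except with probability $\frac12\min(\delta,K^{-2})$. At such times, Lemma 2 and the definition of $p^0$ give three facts.

**(S1)** If no point within $\delta$ of $U$ selects $m_i$, the clock of $m_i$ has speed $O(\delta^{1-\omega})$.

**(S2)** If every such point selects a memory from a given set, the clocks of these memories have total speed at least $1/8$.

**(S3)** If $U_{i-2}\ge5$, each action at $h_i$ has rate at least $\epsilon K/2$. If $U_{i-2}\le3$, the actions at $h_i$ have total rate at most $2M/K$.

At all times, each action at $h_i$ has rate at least $\epsilon/(2K)$, and their total rate is at most $2KM$.

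### A.5 The cycle

Stage 0 starts at time zero. Stage $n$ ends, and stage $n+1$ starts, when $\psi_{n+1}(U)$ first reaches $3\delta$. We name each stage after its edge.

**Claim.** During stage $n$, $U$ stays within $\rho$ of edge $n$, and the stage lasts at most 200 units of time.

We argue up to the first time the claim fails. Each step below uses only the past, and Step 6 improves both bounds strictly. By item 3 of Lemma 2, there can then be no first failure.

**Step 1: bounds that always hold.** Suppose $L_i\le2$ so far. The table of targets, the initial values and (2) give, in turn,
$$V^{Y_i}(z_i)\lesssim10,\qquad G_i\lesssim10,\qquad 0\lesssim V^{Y_i}(x_i)\lesssim1,\qquad L_i\lesssim1.$$
So $L_i$ never reaches 2, and these bounds hold throughout. The target of $L_i$ is $\gtrsim0$. Hence $L_0,L_1,L_2\gtrsim-1$ and $L_3\gtrsim-10$ throughout.

**Step 2: falling.** Suppose $U_{i-1}\approx1$ at a time after $3\tau$. By (F), the gambit entry at $x_i$ has been $\lesssim-9+7.5+0.25<-1$ for time $\tau$. Safe has therefore been greedy, and the target of $U_i$ is $\approx0$. Since $U_i\gtrsim1$, it decreases by at least $1/2$ per unit of its clock.

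In the first Fall(3), the entries $U_3$ and $L_3$ use the same steps, both have targets $\gtrsim0$, and their sum starts $\gtrsim0$. By (1) the sum stays $\gtrsim0$. At the end of that stage $U_3\approx1$, so $L_3\gtrsim-1$ from then on.

**Step 3: filling the reservoir.** Consider Fall$(i-2)$, the stage before Rise$(i)$. Here $U_{i-1}\approx10$ and $U_i\approx1$. Also $L_{i-1}\gtrsim-1$; for $i=0$ this holds because the first Fall(3) precedes every Fall(2). By (F), the pump entry at $z_i$ is $\lesssim-2$ and pass is greedy. Every action at $h_i$ thus has target $\gtrsim10$ throughout the stage.

The speed bound shows that $U_{i-2}$ needs a time at least of order $\delta^\omega/H$ to fall to 5. Stage 0 also lasts at least that order of time. The time after $n$ episodes is asymptotically proportional to $n^{1-\omega}$. So there is $\tau_1>0$, depending only on $\delta,H,\omega$, such that during the first $\tau_1$ units of the stage $U_{i-2}\ge5$ and the episode number at most doubles.

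At the end of this interval, at least $M/2$ actions at $h_i$ have average rate at most $4K$. Their average rates were at most $8K$ throughout the interval. By (S3), each of their clocks has advanced by at least
$$\tfrac14(8K)^{-\omega}\epsilon K\tau_1-o(1).$$
This tends to infinity with $K$. By (2), for large $K$ at least $M/2$ entries exceed 9.75 from then until the stage ends.

**Step 4: the reservoir stays high.** During Rise$(i)$ we have $U_{i-2}\approx1$. By (S3), the sum of the $M$ clocks at $h_i$ advances by
$$O\big(M\epsilon^{-\omega}K^{\omega-1}\big)$$
during the stage. One of the $M/2$ high entries therefore moves by only $O(H\epsilon^{-\omega}K^{\omega-1})$. For large $K$, this gives $G_i\ge9.5$ throughout Rise$(i)$.

In stage 0 all the owner's entries at $h_0$ start at 10. The first $\tau$ units of time, before the sensors are accurate, add $O(M\epsilon^{-\omega}K^{1+\omega}\tau)$ to the sum of clocks. For small $\tau$ the same conclusion holds.

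**Step 5: rising.** Suppose $U_{i-1}\approx10$, and $G_i\ge9.5$ for the last $3\tau$ units of time. The gambit entry is then $\gtrsim-9+7.125+2.5=0.625$, so gambit is greedy. Applying (F) at $z_i$, $h_i$ and $x_i$ shows that the target $y$ of $U_i$ satisfies
$$y-U_i\gtrsim9+\tfrac34(U_i-3)-\tfrac{10}4-U_i=\tfrac{17}4-\tfrac14U_i\gtrsim\tfrac74 .$$
So $U_i$ increases by at least $1/2$ per unit of its clock. By Steps 3 and 4, this applies throughout Rise$(i)$ and near the end of the preceding stage. The only exception is the first $3\tau$ units of stage 0, in which $U$ moves by at most $\delta/100$.

**Step 6: turning the corners.** Split stage $n$ at the first time $\psi_{n+1}$ reaches $-3\delta$.

In the first part, as long as $\psi_n>2\delta$, every point within $\delta$ of $U$ lies in region $n$. By (S2) and Steps 2 and 5, $U$ advances in direction $d_n$ at speed at least $1/16$. By (S1), the other coordinates move at speed $O(H\delta^{1-\omega})$. For small $\delta$, $\psi_n$ is therefore nondecreasing up to $o(1)$. It starts at $3\delta$ or more, so it stays above $2\delta$. This part lasts at most 161 units of time.

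In the second part, $U$ is within $O(\rho)$ of $v_{n+1}$, and every point within $\delta$ of $U$ lies in region $n$ or $n+1$. Write
$$a=\langle U-v_{n+1},d_n\rangle,\qquad b=\langle U-v_{n+1},d_{n+1}\rangle,\qquad\psi_{n+1}=a+b/2.$$
By Steps 2 and 5, both $a$ and $b$ are nondecreasing up to $o(1)$. By (S2), $\psi_{n+1}$ increases at speed at least $1/32$. It needs to gain only $6\delta$. So this part lasts less than one unit of time, and $a$ and $b$ each change by at most $13\delta$.

It remains to check that errors do not accumulate. Suppose $|b|\le3\rho/4$ when the second part starts. Then $|b|<\rho$ throughout it, and at its end
$$|a|=|3\delta-b/2|+o(1)\le\rho/2+4\delta.$$
The coordinate measured by $a$ now obeys (S1) until the corner before its next stage. That takes fewer than eight stages, so it moves by $O(H\delta^{1-\omega})$. For small $\delta$ it stays within $3\rho/4$ of its vertex value, which is the bound we assumed for $b$. The three coordinates that are initially at rest start with no error. This proves the claim.

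**Conclusion.** Time tends to infinity, so $U$ travels around the polygon forever. Each $U_i$ has minimax value zero and alternates between $\approx1$ and $\approx10$. This is item 3 of the theorem.

At every time some $U_i\approx10$. After time $\tau$, the pump entry at $z_i$ is then $\approx7$, while the pass entry is $\lesssim1$. This is item 1. Pass is greedy at $z_i$ in every Fall$(i-2)$, which gives item 2. ∎

## B. Proof of Theorem 2

Let $\alpha_n=cn^{-\omega}$. For a sequence $w_n$ attached to the successive uses of an entry, define its *running average* by $\bar w_0=0$ and $\bar w_n=(1-\alpha_n)\bar w_{n-1}+\alpha_nw_n$. We use two facts.

First, if the $w_n$ are bounded martingale differences, then $\sum\alpha_nw_n$ converges almost surely, and so $\bar w_n\to0$.

Second, if $w_n\ge0$ and $\Lambda>1$, there is a finite $C$ such that
$$\sum_{n\le N}\bar w_n\le C+\Lambda\sum_{n\le N}w_n\quad\text{for all }N.\tag{3}$$
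Indeed, $1/\alpha_n-1/\alpha_{n-1}\to0$ gives
$$\frac{\bar w_n}{\alpha_n}-\frac{\bar w_{n-1}}{\alpha_{n-1}}=w_n-(1-o(1))\bar w_{n-1}.$$
Sum this identity and use $1/\alpha_N\ge1$.

**Errors in utility.** For an entry $j$ of agent $X$, let $e_j$ be $u^X(Q_j)$ minus the utility of its minimax value. Put
$$E^X(s)=u^X(V^X(s))-u^X(V^X_*(s)),\qquad g(s,a)=u^X(V_*^X(s))-u^X(Q_*(s,a)),$$
where $X$ is the owner in the second formula. Let $g_{\min}$ and $g_{\max}$ be the extreme positive values of $g$. The slopes of $u^X$ on $[-B,B]$ differ by a factor of at most $e^{2|\beta|B}<1/\gamma$. Hence $g_{\min}/g_{\max}\ge\gamma\Delta_{\min}/\Delta_{\max}$.

Write $W=r^X+\gamma V^X(s')$. The identity $u'(q)\,u(W-q)=u(W)-u(q)$ shows that an update changes $u(Q_j)$ by $\alpha(u(W)-u(Q_j))+O(\alpha^2)$. By the mean value theorem, at move $t$,
$$u^X(W)=u^X\big(r^X+\gamma V_*^X(s')\big)+\kappa_t^XE^X(s'),\qquad0\le\kappa_t^X\le\kappa.$$
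Given $(s,a)$, the first term has mean $u^X(Q_*(s,a))$ for the owner. For the other agent it has mean $u^X(V^X_*(s))+g(s,a)$. Almost surely, up to terms that tend to zero,

- an owner's error is the running average of $\kappa^X_tE^X(s')$;
- a non-owner's error is the running average of $g(s,a)+\kappa^X_tE^X(s')$.

Every entry is used infinitely often, $g\ge0$ and $\kappa<1$. Taking the smallest limit inferior and the largest limit superior over entries gives
$$\liminf e_j\ge0,\qquad\limsup e_j\le H:=\frac{g_{\max}}{1-\kappa}.\tag{4}$$

**Summing along the trajectory.** Put $\eta=2\epsilon H/(1-\kappa)$ and $\theta=1-\eta/g_{\min}$. The hypothesis on $\epsilon$ gives $\theta>\kappa$. Let $I_t$ indicate that move $t$ is not exploratory. Using the tables at that move, define
$$d_t=I_t\,g(s_t,a_t),\qquad y^X_t=I_t\big(E^X(s_t)-\eta\big)_+.$$
Attach the input $\kappa y^X_{t+1}$ to the entry used by the owner $X$ at move $t$. Attach $d_t+\kappa y^Y_{t+1}$ to the entry used by the other agent $Y$. Let $\bar w_j$ be the running average of the inputs of entry $j$.

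Each move is exploratory with conditional probability $\epsilon$. By (4) and the first fact, exploratory moves contribute at most $\epsilon(g_{\max}+\kappa H)+o(1)=\epsilon H+o(1)$ to an error. The tables change by $o(1)$ between consecutive moves. Therefore
$$e_j\le\bar w_j+\kappa\eta+\epsilon H+o(1)=\bar w_j+\eta-\epsilon H+o(1).\tag{5}$$

Consider a late non-exploratory move, using the owner's entry $j$ and the other agent's entry $j'$. By (5), $y_t^Y\le\bar w_{j'}$. For the owner, $e_j=E^X(s_t)+d_t$, and we claim that
$$\theta\,(d_t+y^X_t)\le\bar w_j.$$
If $E^X(s_t)\ge\eta$, this follows from (5). Otherwise $y^X_t=0$, and (4) and (5) give $d_t\le\bar w_j+\eta$. Since $d_t$ is zero or at least $g_{\min}$, the claim follows.

Sum over moves up to $T$. Let $S_d$ be the sum of $d_t$. Let $S_1$ and $S_2$ be the sums of $y_t$ for the owner and for the other agent. By (3),
$$\theta(S_d+S_1)\le C+\Lambda\kappa S',\qquad S_2\le C+\Lambda(S_d+\kappa S''),$$
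where $S'$ and $S''$ are the sums of the $y$ terms fed to owners' and non-owners' entries. Each $y_t^X$ is fed to at most one entry, so $S'+S''\le S_1+S_2$.

Multiply the first inequality by $\Lambda/\theta$ and add the second. The terms in $S_d$ cancel, leaving
$$S_1+S_2\le C'+\frac{\Lambda^2\kappa}{\theta}(S_1+S_2).$$
Choose $\Lambda>1$ with $\Lambda^2\kappa<\theta$. Then $S_1+S_2$, and hence $S_d$, is bounded in $T$. All inputs tend to zero, so (5) gives $\limsup e_j<\eta<g_{\min}$. With $\liminf e_j\ge0$, every greedy action is eventually optimal. ∎

## C. Proof of Theorem 3

Here errors are measured in reward units. Let $e_j$ be an entry minus its minimax value, and let $E^X=V^X-V^X_*$. Fix a state $s$ with owner $X$ and other agent $Y$. Define
$$k(s'|s,a)=p(s'|s,a)\exp\Big(\beta^X\big(r^X+\gamma V^X_*(s')-Q_*(s,a)\big)\Big).$$
This is a probability kernel by the minimax equations.

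Call the conditional mean update at the $n$-th visit to $s$, divided by $cn^{-\omega}$, the *drift*. The normalization cancels the action probability. As in Lemma 1, the owner's entry for $a$ has drift
$$f_a=\sum_{s'}k(s'|s,a)\,u^X\big(\gamma E^X(s')-e_{(s,a)}\big).$$
The other agent's entry has drift $\sum_a\pi(a|s)h_a$, where
$$h_a=-\sum_{s'}k(s'|s,a)\,u^X\big(-\Delta(s,a)-\gamma E^Y(s')+E^Y(s)\big).$$

The centered updates have convergent sums almost surely. So an entry whose drift is eventually above a positive constant whenever it is below some level has limit inferior at least that level. The symmetric statement holds for upper bounds. Applying both to the extreme limiting errors gives
$$\liminf e_j\ge0,\qquad\limsup e_j\le H:=\frac{\Delta_{\max}}{1-\gamma}.\tag{6}$$

**The maximum follows the greedy drift.** Fix a small $\theta>0$. Cut the visits to $s$ into windows in which $\sum cn^{-\omega}$ advances by $\theta+o(1)$. In this paragraph and the next, constants may depend on the game, $\beta$, $c$ and $\epsilon$, but not on $\theta$. By connectedness and exploration, each state is visited within any $|\mathcal S|$ moves with probability bounded below. Azuma's inequality and the Borel–Cantelli lemma show that, eventually, all state counts at move $t$ are of order $t$, and a window starting at move $t$ contains $O(\theta t^\omega)$ moves. Thus all entries, and all $f_a$ and $h_a$, vary by $O(\theta)$ in a late window.

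Freeze $Q_a$ and $f_a$ at the start of such a window. After accumulated step $\sigma$, the entry for $a$ equals $Q_a+\sigma f_a+O(\theta^2)$. Let $F(\sigma)=\max_a(Q_a+\sigma f_a)$, which is Lipschitz on $\mathbb R$. The greedy action $a(\sigma)$ attains $F(\sigma)$ up to $O(\theta^2)$. With $b=\theta^{3/2}$, this gives
$$b\,f_{a(\sigma)}\ge F(\sigma)-F(\sigma-b)-O(\theta^2).$$
Integrating over the window shows that $V^X(s)$ increases by at most
$$\int_0^\theta f_{a(\sigma)}\,d\sigma+O(\theta^{3/2}).\tag{7}$$

**The sum of the two errors contracts.** Let $D=E^P+E^A$ and $d=\limsup\max_sD(s)$. By (6), $d\ge0$. For a greedy action, $e_{(s,a)}=E^X(s)+\Delta(s,a)$. The arguments of $u^X$ in $f_a$ and $h_a$ therefore differ by $\gamma D(s')-D(s)$.

By (6), all these arguments eventually lie in $[-3H,3H]$. On that interval the slope of $u^X$ lies in $[1/\ell,\ell]$, where $\ell=e^{3|\beta|H}$. When $D(s)>\gamma d$, a greedy action thus satisfies
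$$f_a+h_a\le-\frac{D(s)-\gamma d}{\ell}+o(1).$$
Exploration changes the other agent's drift by at most $6\epsilon H\ell$.

Fix $\iota>0$ and take $\theta$ small. By (7), $D(s)$ decreases by a fixed amount in every late window that starts above $\gamma d+6\epsilon H\ell^2+\iota$. In any late window it changes by $O(\theta)$. Letting $\theta$ and then $\iota$ tend to zero gives $d\le\gamma d+6\epsilon H\ell^2$, that is,
$$d\le\frac{6\epsilon H\ell^2}{1-\gamma}.$$
This is the bound in the theorem.

By (6), $\limsup E^X(s)\le d$ for both agents and all states. The formula for $f_a$ then gives $\limsup e_{(s,a)}\le\gamma d$. If $d<\Delta_{\min}$, these bounds and (6) make every greedy action eventually optimal. ∎
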